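# From Weak Correlation to Near Independence for Uniformly Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet, Klochkov and Zhivotovskiy (2020) reduced the analysis of uniformly stable algorithms to a sum of $n$ conditionally centered functions with bounded differences $\beta$, and observed that these functions are weakly correlated. We ask whether they are jointly close to independent. We show that their random rounding to signs is within $O(n\beta^2)$ of $n$ independent signs in total variation, and we prove optimal moment bounds for the likelihood ratio. The proof extends their covariance identity to all orders by a determinant formula. As a consequence, a $\gamma$-stable algorithm with loss bounded by $L$ generalizes simultaneously on every subgroup or reweighting from a given class. The error is the usual Rademacher bound for the class multiplied by $L+\gamma\sqrt{n\log(1/\delta)}$. A construction from lifted Reed–Solomon codes shows that both conclusions fail in a strong sense at stability $n^{-1/2+\alpha}$, for every $\alpha>0$.

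## 1. Introduction

Let $S=(Z_1,\dots,Z_n)$ consist of independent labelled examples $Z_i=(X_i,Y_i)$ with law $P$. A learning algorithm turns $S$ into a predictor $A_S$, whose loss at $z=(x,y)$ is $\ell_S(z)=\ell(A_S(x),y)\in[0,L]$. Its risk and empirical risk are
$$R(A_S)=\int \ell_S\,dP,\qquad R_{\rm emp}(A_S)=\frac1n\sum_{i=1}^n\ell_S(Z_i).$$
The algorithm is *$\gamma$-uniformly stable* if replacing one example of $S$ changes $\ell_S(z)$ by at most $\gamma$, for every $S$ and $z$.

The difference between the two risks is now well understood. Bousquet and Elisseeff (2002) bounded it, with probability $1-\delta$, by a multiple of $(\gamma\sqrt n+L/\sqrt n)\sqrt{\log(1/\delta)}$. Feldman and Vondrák (2018, 2019) reduced the factor $\sqrt n$ to logarithms, and Bousquet et al. (2020) left a single $\log n$. Nguyen-Cung and Nguyen (2026a) removed it and obtained
$$|R(A_S)-R_{\rm emp}(A_S)|\lesssim \gamma\log\frac1\delta+L\sqrt{\frac{\log(1/\delta)}n}.\tag{1}$$
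Up to the trivial bound $L$, this is optimal (Dewasurendra, 2026), and it extends to Hilbert spaces (Nguyen-Cung and Nguyen, 2026b). Central limit theorems for cross-validation are known when the stability is $o(n^{-1/2})$ (Bayle et al., 2020; Austern and Zhou, 2020).

Bousquet et al. (2020) work with the variables $g_i=\mathbb E_{Z_i'}[R(A_{S^i})-\ell_{S^i}(Z_i)]$, where $S^i$ has $Z_i$ replaced by an independent copy $Z_i'$. Each $g_i$ is centered given the other examples, and has differences at most $\beta=2\gamma$ in them. To explain why their sum is small, the authors note that for $i\ne j$,
$$\mathbb E g_ig_j=\mathbb E\,(g_i(S)-g_i(S^j))(g_j(S)-g_j(S^i)),\qquad\text{so}\qquad|\mathbb E g_ig_j|\le\beta^2.\tag{2}$$

The results above concern the sum, and (2) concerns pairs. To our knowledge, the joint law has not been studied. Our question is the following.

> *Are the weakly correlated variables $g_1,\dots,g_n$ close to being independent?*

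This matters whenever the training losses are used for more than their average, for instance to search for a subgroup on which the predictor is poor. For a weight function $w$ with values in $[-1,1]$, put
$$\Delta_w(S)=\int w\,\ell_S\,dP-\frac1n\sum_{i=1}^nw(Z_i)\ell_S(Z_i).$$
For a class $\mathcal W$ of $e^d$ weights, (1) and a union bound give $\sup_w|\Delta_w|\lesssim\gamma d+L\sqrt{d/n}$ at fixed confidence. With $L=1$ and $\gamma=n^{-1/2}$ this is vacuous once $d\ge\sqrt n$, whereas a fresh test sample handles every $d=o(n)$. The Rademacher bound of Foster et al. (2019) for data-dependent classes has an additive term of order $\gamma\sqrt n$, so it does not vanish in this regime either.

Some smoothing is needed to make the question meaningful, because a stable algorithm can store the entire sample in the low digits of each loss. We use random rounding. After scaling so that $|g_i|\le1/2$, we replace each $g_i$ by a random sign $U_i$ with conditional mean $g_i$. If the $g_i$ were independent, $U=(U_1,\dots,U_n)$ would be exactly uniform on $\{-1,1\}^n$. Our results are as follows.

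- Theorem 5 in Section 3 shows that $U$ is within $O(n\beta^2)$ of uniform in total variation. Moreover, every event of probability at least $\delta$ has its uniform probability up to a relative error $O(n\beta^2\log(1/\delta))$, whenever this quantity is small.
- Theorem 8 removes the rounding. It compares $(g_1,\dots,g_n)$ with independent signs in every norm. It follows that, with probability at least $1-\delta$,
$$\sup_{w\in\mathcal W}|\Delta_w(S)|\lesssim\Big(L+\gamma\sqrt{n\log\tfrac1\delta}\Big)\Big(\mathfrak R_n(\mathcal W)+\sqrt{\tfrac{\log(1/\delta)}n}\Big),\tag{3}$$
where $\mathfrak R_n$ is the Rademacher complexity. For $\mathcal W=\{1\}$ this is (1). For $e^d$ weights it improves $\gamma d$ to $\gamma\sqrt d$.
- Section 4 shows that Theorem 5 is optimal up to constants and that the exponent in $\gamma\sqrt d$ cannot be lowered. It also shows that near independence collapses just above the scale $n^{-1/2}$, although (1) still gives a small error there.

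## 2. Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. The symbol $\lesssim$ hides universal constants, and $0<\delta\le e^{-2}$ throughout. For $u\in\mathbb R^n$ and $T\subset[n]$, set $u^T=\prod_{i\in T}u_i$. The vector $\varepsilon$ consists of $n$ independent Rademacher signs, and $\mathfrak R_n(\mathcal W)=\mathbb E\sup_{w\in\mathcal W}|\frac1n\sum_i\varepsilon_iw(Z_i)|$.

In the probabilistic statements, $Z=(Z_1,\dots,Z_n)$ has independent coordinates in a measurable space $\mathcal Z$. They need not have the same law.

**Definition 1.** Let $f_i:\mathcal Z\times\mathcal Z^n\to\mathbb R$ be measurable, and put $g_i(x)=f_i(x_i,x)$. We call $g=(g_1(Z),\dots,g_n(Z))$ an *$(L,\beta)$-stable vector* if for every $i$:

- (a) $|f_i|\le L$;
- (b) $\mathbb Ef_i(Z_i,x)=0$ for almost every $x$ under the law of $Z$;
- (c) changing one coordinate of $x$ changes $f_i(z,x)$ by at most $\beta$.

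It has *leave-one-out type* if, in addition, $f_i(z,x)$ does not depend on $x_i$.

Vectors of leave-one-out type are exactly those of Bousquet et al. (2020, Theorem 4) that satisfy $|g_i|\le L$. The general definition also covers the centered training losses themselves: the choice $f_i(z,S)=R(A_S)-\ell_S(z)$ is $(L,2\gamma)$-stable.

If $|g_i|\le1$ for all $i$, the *rounding* of $g$ is the vector $U\in\{-1,1\}^n$ whose coordinates are independent given $Z$, with $\mathbb E[U_i\mid Z]=g_i(Z)$. When $|g_i|\le1/2$, every value of $U$ has positive probability, and we define the likelihood ratio
$$\Lambda(u)=\frac{\mathbb P(\varepsilon=u)}{\mathbb P(U=u)}.$$

### 2.2 Moments, Events and Determinants

A moment bound for $\Lambda$ controls all events at once.

**Lemma 2.** *If $p\ge2$ and $\|\Lambda(U)-1\|_p\le a$, then for every $E\subset\{-1,1\}^n$,*
$$|\mathbb P(U\in E)-\mathbb P(\varepsilon\in E)|\le ea\max\{\mathbb P(U\in E),e^{-p}\}.$$
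*In particular, if $ea\le1/2$, then $\mathbb P(U\in E)\le\max\{2\mathbb P(\varepsilon\in E),e^{-p}\}$.*

*Proof.* The difference is $\mathbb E[(1-\Lambda(U))\mathbf 1_E(U)]$. By Hölder's inequality its absolute value is at most $a\,\mathbb P(U\in E)^{1-1/p}$. Now use $t^{1-1/p}\le e\max\{t,e^{-p}\}$. ∎

We use two standard forms of hypercontractivity (O'Donnell, 2014, Chapters 9–10; de la Peña and Giné, 1999, Section 1.3). For $q\ge p\ge2$, real coefficients $c_T$ and any seminorm $N$ on $\mathbb R^n$,
$$\Big\|\sum_Tc_T\varepsilon^T\Big\|_p^2\le\sum_T(p-1)^{|T|}c_T^2,\qquad\|N(\varepsilon)\|_q\le\sqrt{\frac{q-1}{p-1}}\,\|N(\varepsilon)\|_p.\tag{4}$$

**Lemma 3.** *If $\xi_1,\dots,\xi_n$ are independent and centered with $|\xi_i|\le2$, then for $p\ge2$,*
$$\Big\|\sum_Tc_T\xi^T\Big\|_p^2\le\sum_T(4p)^{|T|}c_T^2.$$

*Proof.* Given $\xi$, draw independent signs $\varepsilon_i$ with means $\xi_i/2$. Unconditionally they are independent Rademacher signs, and $\xi^T=2^{|T|}\mathbb E[\varepsilon^T\mid\xi]$. Apply Jensen's inequality and (4). ∎

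The next identity is a form of the multilinear case of the Lagrange–Good inversion formula (Good, 1960). The device of checking such formulas on exponentials is also classical (see Gessel, 1987). We write $\partial_B=\prod_{j\in B}\partial/\partial s_j$.

**Lemma 4.** *Let $T$ be a nonempty finite set, and let $(v_i)_{i\in T}$ be polynomials in $(s_j)_{j\in T}$. Put $J_C=\det(\partial_jv_i)_{i,j\in C}$, with $J_\emptyset=1$. Then*
$$\sum_{C\subset T}(-1)^{|C|}\,\partial_{T\setminus C}\Big(J_C\prod_{i\in T\setminus C}v_i\Big)=0.$$

*Proof.* First take $v_i=\exp(\sum_ja_{ij}s_j)$ in place of polynomials, and put $b_j=\sum_ia_{ij}$. The left side becomes
$$e^{\langle b,s\rangle}\sum_{C\subset T}(-1)^{|C|}\det(a_{ij})_{i,j\in C}\prod_{j\in T\setminus C}b_j=e^{\langle b,s\rangle}\det(\operatorname{diag}(b)-a).$$
This vanishes, because each column of $\operatorname{diag}(b)-a$ sums to zero. The left side is linear in each $v_i$. Differentiating in the parameters $a_{ij}$ at zero therefore proves the identity for monomials, and linearity extends it to polynomials. ∎

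## 3. Upper Bounds

### 3.1 A Moment Bound for the Likelihood Ratio

The following theorem answers our question.

**Theorem 5.** *Let $U$ be the rounding of a $(1/2,\beta)$-stable vector $g$. Let $p\ge2$, and suppose that $\theta:=10\beta\sqrt{np}\le1/2$. Then*
$$\|\Lambda(U)-1\|_p\le\theta.$$
*If $g$ has leave-one-out type, then*
$$\|\Lambda(U)-1\|_p\le\theta^2=100\,pn\beta^2.$$

*Proof.* **Step 1: an exact identity.** Let $Z'$ be an independent copy of $Z$. For $\sigma\in\{0,1\}^n$, let $Z^\sigma$ have $j$-th coordinate $Z_j$ if $\sigma_j=1$, and $Z_j'$ otherwise. Define
$$v_i(\sigma)=f_i(Z_i,Z^\sigma),$$
and extend $v_i$ multilinearly to $[0,1]^n$. Thus $v_i(s)$ is the average of $v_i(\sigma)$ over independent Bernoulli variables $\sigma_j$ with means $s_j$.

Let $J_C=\det(\partial_jv_i)_{i,j\in C}$. By (c), we have $|\partial_jv_i|\le\beta$ on $[0,1]^n$. Hadamard's inequality gives
$$J_C^2\le(r\beta^2)^r,\qquad r=|C|\ge1.\tag{5}$$
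In the leave-one-out case $\partial_iv_i=0$, so $J_C=0$ whenever $|C|=1$.

Let $Q_C=\{s\in[0,1]^n:s_j=1\text{ for }j\notin C\}$, equipped with its uniform probability measure. We claim that for every nonempty $T\subset[n]$,
$$\sum_{C\subset T}(-1)^{|C|}\,\mathbb E\int_{Q_C}J_C\prod_{i\in T\setminus C}v_i=0.\tag{6}$$

To prove this, integrate the identity of Lemma 4 over $Q_T$. By the fundamental theorem of calculus, the term indexed by $C$ becomes a signed sum of integrals of $J_C\prod_{i\in T\setminus C}v_i$. They run over the faces on which each $s_i$, $i\in T\setminus C$, is fixed at $0$ or $1$. The face on which all these coordinates equal $1$ gives the term in (6).

On any other face, $s_i=0$ for some $i\in T\setminus C$. There, $J_C$ and the factors $v_l$ with $l\ne i$ do not involve $Z_i$. The factor $v_i$ is a convex combination of values $f_i(Z_i,Z^\sigma)$ with $\sigma_i=0$. By (b), it has mean zero when we integrate over $Z_i$ alone. These faces therefore contribute zero in expectation, which proves (6).

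For $T=\emptyset$ the left side of (6) equals $1$. Multiplying by $u^T$ and summing over all $T\subset[n]$ gives, for every $u\in\{-1,1\}^n$,
$$1=\sum_{C\subset[n]}(-1)^{|C|}\,u^C\;\mathbb E\int_{Q_C}J_C(s)\prod_{i\notin C}\big(1+u_iv_i(s)\big)\,ds.\tag{7}$$
The term $C=\emptyset$ is $\mathbb EW(Z,u)$, where
$$W(Z,u)=\prod_{i=1}^n(1+u_ig_i(Z))=2^n\,\mathbb P(U=u\mid Z).$$

**Step 2: moving all terms to a common sample.** Fix $C$ with $|C|=r\ge1$, a point $s\in Q_C$, and the values of $Z,Z'$. Draw a vertex $\sigma$ of $Q_C$ with independent coordinates of means $s_j$. By the Efron–Stein inequality for bounded differences, $v_i(\sigma)$ has variance at most $r\beta^2/4$. Hence some vertex $\sigma$ of $Q_C$ satisfies
$$\sum_{i=1}^n(v_i(s)-v_i(\sigma))^2\le rn\beta^2/4.$$

Let $I_{C,\sigma}(s)$ be the indicator that $\sigma$ is the lexicographically first such vertex, and define
$$a_{C,\sigma}(s)=(-1)^rI_{C,\sigma}(s)J_C(s),\qquad d_{C,\sigma,i}(s)=I_{C,\sigma}(s)\,(v_i(s)-v_i(\sigma)).$$
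These are measurable functions of $(s,Z,Z')$ that do not depend on $u$. By (5) and the choice of vertex, they always satisfy
$$a_{C,\sigma}^2\le(r\beta^2)^r,\qquad\sum_id_{C,\sigma,i}^2\le rn\beta^2/4.\tag{8}$$

For $i\notin C$ we have $\sigma_i=1$, and hence $v_i(\sigma)=g_i(Z^\sigma)$. So the term of (7) indexed by $C$ equals
$$\sum_\sigma\mathbb E\int_{Q_C}a_{C,\sigma}\,u^C\prod_{i\notin C}\big(1+u_ig_i(Z^\sigma)+u_id_{C,\sigma,i}\big)\,ds,\tag{9}$$
where $\sigma$ ranges over the $2^r$ vertices of $Q_C$.

In the summand indexed by $\sigma$, exchange $Z_j$ and $Z_j'$ for every $j$ with $\sigma_j=0$. This preserves the law of $(Z,Z')$ and turns $Z^\sigma$ into $Z$. From now on, $a_{C,\sigma}$ and $d_{C,\sigma,i}$ denote the functions after this exchange. They still satisfy (8).

Put $\xi_i=u_i/(1+u_ig_i(Z))$. The integrand of (9) has become
$$W(Z,u)\;a_{C,\sigma}\,\xi^C\prod_{i\notin C}(1+d_{C,\sigma,i}\,\xi_i).$$
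After expanding the product, (7) reads $1=\mathbb E[W(Z,u)(1+F(Z,u))]$, where $F=\sum_{T\ne\emptyset}c_T(Z)\xi^T$ and
$$c_T(Z)=\sum_{\emptyset\ne C\subset T}\ \sum_\sigma\ \mathbb E_{Z'}\int_{Q_C}a_{C,\sigma}\prod_{i\in T\setminus C}d_{C,\sigma,i}\,ds.\tag{10}$$
Divide by $\mathbb EW(Z,u)=1/\Lambda(u)$. Bayes' formula gives $\Lambda(U)-1=\mathbb E[F(Z,U)\mid U]$. By Jensen's inequality, it suffices to bound $\|F(Z,U)\|_p$.

**Step 3: hypercontractivity.** Condition on $Z$ and substitute $u=U$. The variables $\xi_i$ are then independent and bounded by $2$. They are centered, since
$$\mathbb E[\xi_i\mid Z]=\sum_{t=\pm1}\frac{1+tg_i}2\cdot\frac t{1+tg_i}=0.$$
The sum (10) has at most $3^{|T|}$ terms. By the Cauchy–Schwarz inequality,
$$c_T^2\le3^{|T|}\sum_{\emptyset\ne C\subset T}\sum_\sigma\mathbb E_{Z'}\int_{Q_C}a_{C,\sigma}^2\prod_{i\in T\setminus C}d_{C,\sigma,i}^2\,ds.$$

Let $r_0=2$ in the leave-one-out case and $r_0=1$ otherwise. Apply Lemma 3, sum over $T\supset C$ for each fixed $C$, and then use (8):
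$$\begin{aligned}
\big(\mathbb E[|F|^p\mid Z]\big)^{2/p}
&\le\sum_{|C|\ge r_0}\sum_\sigma(12p)^{|C|}\,\mathbb E_{Z'}\int_{Q_C}a_{C,\sigma}^2\prod_{i\notin C}\big(1+12p\,d_{C,\sigma,i}^2\big)\,ds\\
&\le\sum_{r\ge r_0}\binom nr(24p)^r(r\beta^2)^r\,e^{3rpn\beta^2}.
\end{aligned}$$
Since $\binom nrr^r\le(en)^r$, the last sum is at most $\sum_{r\ge r_0}\rho^r$, with $\rho=24e\,pn\beta^2e^{3pn\beta^2}$. As $pn\beta^2=\theta^2/100\le1/400$, we have $\rho\le\frac23\theta^2\le\frac16$. The sum is therefore at most $\frac65\rho^{r_0}\le\theta^{2r_0}$. This holds for every value of $Z$, so $\|F(Z,U)\|_p\le\theta^{r_0}$. ∎

**Remark 6.** Take $p=2$, and use the trivial bound $1$ when $\theta>1/2$. For all $n$ and $\beta$, the total variation distance between $U$ and $\varepsilon$ is at most $30\beta\sqrt n$. In the leave-one-out case it is at most $800n\beta^2$. The relative error bound in the introduction follows from Lemma 2 with $p=\log(1/\delta)$.

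**Remark 7.** For $T=\{i,j\}$ and leave-one-out type, (6) is exactly the covariance identity (2). The quantity $\mathbb EW(Z,u)$ also appears in Nguyen-Cung and Nguyen (2026a). By counting fixed points of a random map on the cube, they bound it by a constant when the differences are of order $1/n$. Formula (7) was suggested by counting such fixed points with signs, and by the Gaussian change of variables formula (see Üstünel and Zakai, 2000). Cancellation over $u$ is what lets us reach differences of order $n^{-1/2}$.

### 3.2 A Contraction Principle

We now return to the vector $g$ itself.

**Theorem 8.** *Let $g$ be $(L,\beta)$-stable with $L>0$, and put $\tau_p=2L+60\beta\sqrt{np}$ for $p\ge2$. Every closed convex set $K\subset\mathbb R^n$ satisfies*
$$\mathbb P(g\notin\tau_pK)\le24\max\{\mathbb P(\varepsilon\notin K),e^{-p}\}.\tag{11}$$
*Every seminorm $N$ on $\mathbb R^n$ satisfies*
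$$\|N(g)\|_p\le20\,\tau_p\|N(\varepsilon)\|_p.\tag{12}$$

*Proof.* Let $U$ be the rounding of $g/\tau_p$. Theorem 5 applies with $\theta\le1/6<1/(2e)$, so Lemma 2 gives
$$\mathbb P(U\notin K)\le2\max\{\mathbb P(\varepsilon\notin K),e^{-p}\}.$$

We may assume that $K$ is nonempty. Condition on a value of $Z$ with $g/\tau_p\notin K$, and choose $a\in\mathbb R^n$ with $\langle a,g/\tau_p\rangle>\sup_{x\in K}\langle a,x\rangle$. Then $U\notin K$ whenever $B=\langle a,U-g/\tau_p\rangle$ is positive.

A sign with mean $\mu\in[-\frac12,\frac12]$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$. By independence, $\mathbb EB^4\le3(\mathbb EB^2)^2$. Since $B$ is centered and nondegenerate, Hölder's inequality gives
$$\frac{(\mathbb EB^2)^{3/2}}{(\mathbb EB^4)^{1/2}}\le\mathbb E|B|=2\mathbb EB_+\le2\sqrt{\mathbb EB^2\;\mathbb P(B>0)}.$$
Hence $\mathbb P(B>0)\ge1/12$. Removing the conditioning, we obtain $\mathbb P(g\notin\tau_pK)\le12\,\mathbb P(U\notin K)$, which proves (11).

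For (12), assume that $N$ is not identically zero. Let $x\ge1$ and $q=xp$. Apply (11) with $q$ in place of $p$ and with $K=\{N\le e\|N(\varepsilon)\|_q\}$. Markov's inequality gives $\mathbb P(\varepsilon\notin K)\le e^{-q}$. We also have $\tau_q\le\sqrt x\,\tau_p$, and $\|N(\varepsilon)\|_q\le\sqrt{2x}\,\|N(\varepsilon)\|_p$ by (4).

Thus $V=N(g)/(e\sqrt2\,\tau_p\|N(\varepsilon)\|_p)$ satisfies $\mathbb P(V>x)\le24e^{-px}$ for all $x\ge1$. Integrating gives $\mathbb EV^p\le1+24\,\Gamma(p+1)/p^p\le25$. So $\|V\|_p\le5$, and $5e\sqrt2<20$. ∎

### 3.3 Consequences for Uniformly Stable Algorithms

**Corollary 9.** *Let $A$ be $\gamma$-uniformly stable with $|\ell_S|\le L$. Let $\mathcal W$ be a countable class of measurable functions with values in $[-1,1]$. For every $p\ge2$,*
$$\Big\|\sup_{w\in\mathcal W}|\Delta_w(S)|\Big\|_p\lesssim(L+\gamma\sqrt{np})\,\Big\|\sup_{w\in\mathcal W}\Big|\frac1n\sum_{i=1}^n\varepsilon_iw(Z_i)\Big|\Big\|_p.\tag{13}$$
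*In particular, (3) holds with probability at least $1-\delta$.*

*Proof.* Draw $2n$ independent examples $Z_i^+,Z_i^-$ from $P$. For $x\in\{-1,1\}^n$, put $S(x)=(Z_i^{x_i})_{i\le n}$. Then $S(\varepsilon)$ and $S(-\varepsilon)$ are independent samples from $P^n$.

Use the first as the training sample, and write the integral in $\Delta_w$ as the conditional expectation of an average over the second. By Jensen's inequality, the left side of (13) is at most $\|N^+(g^+)\|_p+\|N^-(g^-)\|_p$, where
$$g_i^\pm=\varepsilon_i\,\ell_{S(\varepsilon)}(Z_i^\pm),\qquad N^\pm(a)=\sup_{w\in\mathcal W}\Big|\frac1n\sum_{i=1}^na_iw(Z_i^\pm)\Big|.$$

Condition on the $2n$ examples. Then $N^\pm$ are fixed seminorms. The vectors $g^\pm$ are $(L,\gamma)$-stable as functions of $\varepsilon$, with $f_i^\pm(z,x)=z\,\ell_{S(x)}(Z_i^\pm)$. Apply (12), take $p$-th powers and integrate over the examples to obtain (13).

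By McDiarmid's inequality for the pairs $(\varepsilon_i,Z_i)$, the norm on the right of (13) is $\lesssim\mathfrak R_n(\mathcal W)+\sqrt{p/n}$. Markov's inequality with $p=\log(1/\delta)$ gives (3). ∎

For example, let $\mathcal W$ consist of the indicators of subgroups from a class of VC dimension $d\ge1$, so that $\mathfrak R_n(\mathcal W)\lesssim\sqrt{d/n}$. If $\gamma\le L/\sqrt n$, then at fixed confidence the training sample attains the rate $L\sqrt{d/n}$ of a fresh test sample.

## 4. Lower Bounds

Both estimates of Theorem 5 have the right order in $p$, $n$ and $\beta$.

**Proposition 10.** *Let $2\le p\le n$ and $pn\beta^2\le1$. There is a $(1/2,\beta)$-stable vector with $\|\Lambda(U)-1\|_p\ge\beta\sqrt{np}/9$. There is also one of leave-one-out type with $\|\Lambda(U)-1\|_p\ge pn\beta^2/72$.*

The proof is in Appendix A. In those examples, the only defect of $U$ is a common bias of order $\beta$. One might hope that the defect stays this mild whenever $\beta$ is small. The next result shows that it does not.

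**Proposition 11.** *For every integer $m\ge2$ there is $\eta>0$ such that the following hold for infinitely many $n$.*

1. *There is a $(1/2,\beta)$-stable vector of leave-one-out type, with $\beta\le n^{-1/2+1/(2m)}$, whose rounding has relative entropy at least $n/200$ with respect to the uniform law.*
2. *There are a distribution $P$, a $\gamma$-uniformly stable algorithm with loss in $[0,1]$ and $\gamma\le2n^{-1/2+1/(2m)}$, and a class $\mathcal W$ with $\log_2|\mathcal W|\le n^{1-\eta}$, such that*
$$\mathbb E\sup_{w\in\mathcal W}|\Delta_w(S)|\ge1/150.$$

The proof is in Appendix B. It uses the lifted Reed–Solomon codes of Guo, Kopparty and Sudan (2013).

In the second part, the ordinary generalization error and $\mathfrak R_n(\mathcal W)$ both decay polynomially. Nevertheless, the training sample is wrong by a constant on some weight in $\mathcal W$. Put $d=\log|\mathcal W|\le n$ and take $m$ large. It follows that no bound of order $\gamma d^{\,c}+\sqrt{d/n}$ with $c<1/2$ can hold in general, even with extra powers of $\log n$.

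## 5. Discussions

**Why a direct comparison stops at $1/n$.** For leave-one-out type, the rounding of the independent variables $\mathbb E[g_i\mid Z_i]$ is exactly uniform. Comparing it with $U$ conditionally on $Z$ bounds the relative entropy by a multiple of $\sum_i\mathbb E(g_i-\mathbb E[g_i\mid Z_i])^2\le n^2\beta^2$. This is informative only for $\beta\lesssim1/n$, the scale at which the bound of Bousquet and Elisseeff (2002) has the optimal rate. Theorem 5 moves the scale to $n^{-1/2}$ for all events, as Feldman and Vondrák (2019) did, up to logarithms, for the sum.

**Fitting a correction on the same sample.** Suppose that labels and predictions lie in $[-1,1]$, and that replacing one example changes each prediction by at most $\gamma$. Choose a correction $w(x)$ from $\mathcal W$ by any rule, possibly unstable, using the training data again. We have
$$(A_S+w-y)^2=(A_S-y)^2+2w(A_S-y)+w^2.$$
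Corollary 9 handles the first two terms, since its proof does not require a nonnegative loss. The classical Rademacher bound handles the third. So (3), with $L=1$, bounds the generalization error of $A_S+w$ under squared loss.

**Testing against pure noise.** Suppose that the labels are fair signs independent of the features. Consider a randomized classifier whose mean prediction lies in $[-1/2,1/2]$ and changes by at most $\beta$ when one example is replaced. Assume that each prediction uses fresh randomness. Given the features, the pattern of correct and incorrect leave-one-out predictions is a rounding covered by Theorem 5. Hence any test of level $\delta$ for independent fair coins has level at most $\delta(1+O(n\beta^2\log(1/\delta)))$ on this pattern, provided that $n\beta^2\log(1/\delta)$ is small.

**The role of the bound $1/2$.** Theorem 5 fails if we only assume $|g_i|\le1$. Let $Z$ be Rademacher, and let $H_i$ count the plus signs outside coordinate $i$. Put
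$$g_i=Z_i\big(1-n^{-1}\mathbf 1[H_i\equiv0\bmod3]\big),$$
so that $\beta=1/n$. If the number of plus signs in $Z$ is $2$ modulo $3$, then $U=Z$. If it is $0$ modulo $3$, each minus sign is flipped with probability $1/(2n)$, and exactly two are flipped with probability bounded away from zero. So the residue $2$ has probability at least $1/3+c-o(1)$ under $U$, for some $c>0$, against $1/3+o(1)$ under $\varepsilon$.

## 6. Open Questions

Our results fix the exponent of the threshold but leave a subpolynomial gap. How slowly can $\beta\sqrt n$ grow while the rounding has relative entropy of order $n$? Similarly, Proposition 11 fixes the exponent in $\gamma\sqrt d$, but does not show that this term is attained up to a constant when it dominates $L\sqrt{d/n}$. Our construction suggests that both questions are related to the query complexity of high-rate locally correctable codes.

It would also be useful to extend Theorem 5 to real-valued outputs with little added noise, such as the ranks of the training losses within the distribution of the test loss. Step 3 of our proof needs conditional probabilities that are bounded away from zero, so it does not cover this case.

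## Appendix A. Proof of Proposition 10

Let $Z$ be Rademacher, and put $b=\beta/2$. For the first claim take $f_i(z,x)=bzx_i$. For the second take $f_i(z,x)=bz\prod_{j\ne i}x_j$. Both satisfy Definition 1, and the second has leave-one-out type. Given $Z$, the signs $U_i$ have a common mean. It equals $b$ in the first case, and $\pm b$ with equal probabilities in the second.

Let $t=\sqrt{p/n}\le1$ and $\phi(u)=\prod_i(1+tu_i)\ge0$. Since $\mathbb E\phi(\varepsilon)=1$,
$$\mathbb E\phi(U)-1=\mathbb E[(1-\Lambda(U))\phi(U)]\le\|\Lambda(U)-1\|_p\,\|\phi(U)\|_{p/(p-1)}.$$
In both cases $\mathbb E\phi(U)\le e^{ntb}$ and $\mathbb E\phi(U)^2\le(1+t^2+2tb)^n\le e^{p+2ntb}$. As $ntb\le1/2$, Hölder's inequality gives
$$\|\phi(U)\|_{p/(p-1)}\le\|\phi(U)\|_1^{1-2/p}\,\|\phi(U)\|_2^{2/p}\le e^{3/2}.$$

In the first case, $\mathbb E\phi(U)-1=(1+tb)^n-1\ge\beta\sqrt{np}/2$. In the second,
$$\mathbb E\phi(U)-1=\frac{(1+tb)^n+(1-tb)^n}2-1\ge\binom n2t^2b^2\ge\frac{pn\beta^2}{16}.$$
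Both claims follow from $e^{3/2}<4.5$. ∎

## Appendix B. Proof of Proposition 11

Put $b=\lceil\log_2m\rceil+1$. For a large integer $t$, let $q=2^{bt}$ and $n=q^m$. Each point of $\mathbb F_q^m$ lies on $k=(q^m-1)/(q-1)\ge n^{1-1/m}$ affine lines, and these lines are otherwise disjoint.

Let $\psi(a)=\max\{-1,\min\{a,1\}\}$. For a sign vector $\pi$ indexed by $\mathbb F_q^m$, define
$$h_x(\pi)=\psi\Big(\frac1{\sqrt k}\sum_{\text{lines }\lambda\ni x}\ \prod_{x'\in\lambda\setminus\{x\}}\pi_{x'}\Big),\qquad w_\pi(x)=\pi_xh_x(\pi).$$
Let $\mathcal W$ be the set of all functions $w_\pi$. We need three facts.

**(i)** *The function $h_x$ does not depend on $\pi_x$, and flipping another coordinate changes it by at most $2/\sqrt k$.*

This holds because two distinct points lie on exactly one line.

**(ii)** *If the coordinates of $\pi$ are independent, and each is either Rademacher or identically $1$, then $\mathbb Eh_x^2\ge1/24$.*

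The sum $B$ over lines has $k$ independent terms. Say that $a$ of them are identically $1$, and the rest are Rademacher. Then $\mathbb EB^2=a^2+k-a\ge k$, and
$$\mathbb EB^4\le a^4+6a^2(k-a)+3(k-a)^2\le3(\mathbb EB^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(B^2\ge k/2)\ge1/12$. On this event, $h_x^2\ge1/2$.

**(iii)** *We have $\log_2|\mathcal W|\le n^{1-\eta}$, where $\eta=-\log_2(1-2^{-mb})/(mb)>0$.*

Since $\psi$ is odd, $w_\pi$ is determined by the products of $\pi$ over entire lines. Hence $\log_2|\mathcal W|$ is at most the rank of the line–point incidence matrix over $\mathbb F_2$. This equals its rank over $\mathbb F_q$, which we bound by the argument of Guo et al. (2013).

The $n$ monomials $x_1^{e_1}\cdots x_m^{e_m}$ with $0\le e_i<q$ form a basis of the functions $\mathbb F_q^m\to\mathbb F_q$. Split the $bt$ binary digit positions of the exponents into $t$ consecutive blocks of length $b$. Call a monomial *good* if there is a block in which all of $e_1,\dots,e_m$ have only zero digits.

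A good monomial sums to zero over every line. Indeed, if its zero block is the most significant one, its degree is at most $m(q2^{-b}-1)<q-1$. Its restriction to a line is then a univariate polynomial of degree less than $q-1$, and such a polynomial sums to zero over $\mathbb F_q$. For any other block, note that squaring is additive and injective on $\mathbb F_q$. Since $x^q=x$, it shifts the digits of all exponents cyclically. Repeated squaring therefore reduces the claim to the first case.

So the good monomials lie in the kernel of the incidence matrix. The rank is at most the number of remaining monomials, which is $n(1-2^{-mb})^t=n^{1-\eta}$.

**Proof of part 1.** Let $Z$ be Rademacher, indexed by $\mathbb F_q^m$, and put $g_x=w_Z(x)/2$. By (i), this vector is $(1/2,k^{-1/2})$-stable and has leave-one-out type.

The relative entropy of $U$ equals its expected conditional relative entropy given $g$, minus the mutual information of $U$ and $g$. The mutual information is at most $\log|\mathcal W|$. By Pinsker's inequality in each coordinate, together with (ii) and (iii), the relative entropy is at least
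$$\frac12\sum_x\mathbb Eg_x^2-\log|\mathcal W|\ge\frac n{192}-n^{1-\eta}.$$
This exceeds $n/200$ for large $t$.

**Proof of part 2.** Let $X$ be uniform on $\mathbb F_q^m$, and let $Y$ be an independent Rademacher sign. Define $\pi_x(S)=\prod_{i:X_i=x}Y_i$, where an empty product equals $1$. Put
$$A_S(x)=h_x(\pi(S)),\qquad\ell(a,y)=\frac{|a-y|}2=\frac{1-ay}2.$$
Replacing one example flips at most two coordinates of $\pi(S)$. By (i), the algorithm is $\gamma$-uniformly stable with $\gamma=2/\sqrt k$.

Regard the members of $\mathcal W$ as weights that ignore the label. For $w=w_{\pi(S)}$ we have
$$\Delta_w(S)=\frac12\Big(\int w\,dP-\frac1n\sum_iw(X_i)\Big)+\frac1{2n}\sum_i\pi_{X_i}(S)\,Y_i\,A_S(X_i)^2.$$
By symmetrization, the expected absolute value of the first term is at most $\mathfrak R_n(\mathcal W)\le\sqrt{2\log(2|\mathcal W|)/n}$. This tends to zero by (iii).

For the second term, condition on $X_1,\dots,X_n$. The factor $\pi_{X_i}(S)Y_i$ is the product of the labels of the other examples located at $X_i$. By (i), it is independent of $A_S(X_i)$. It equals $1$ if there are no such examples, and has mean zero otherwise. Using (ii), the $i$-th summand therefore has expectation at least $(1-1/n)^{n-1}/24\ge1/(24e)$. Hence
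$$\mathbb E\sup_{w\in\mathcal W}|\Delta_w(S)|\ge\frac1{48e}-o(1),$$
which exceeds $1/150$ for large $t$. ∎
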